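# Formalizing the Shuffle Buffer: Optimal Rates for SGD on Sequentially Stored Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Large training sets are stored in shards that are read from front to back, and SGD sees them through a buffer much smaller than the data. Existing analyses cover particular ways of filling and emptying this buffer. They leave open how much a buffer can help and how it should be used. We answer both questions for smooth strongly convex and general convex objectives. With $n$ examples, $m$ shards and room for $B\le n/2$ examples, the optimal number of passes is governed by two effective sample sizes: $\max\{m,B\}$ at moderate accuracy and $\max\{m,B^2/n\}$ at high accuracy. Our bounds match up to universal constants for general convex objectives, and up to an additive logarithmic term for strongly convex ones. The lower bound allows any shard order, any eviction rule, adaptive stepsizes, minibatches and unlimited replay. In particular, a buffer improves the asymptotic rate exactly when $B\gg\sqrt{mn}$, and a buffer that holds only recent data never improves the worst-case rate.

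## 1 Introduction

The theory of stochastic gradient descent (SGD) usually assumes that any example can be fetched at any time. Large datasets rarely allow this. They are split into shards that are read sequentially, and their contents may be sorted by label, source or date. A data loader can choose the order of the shards and keep some examples in a *shuffle buffer*, but it cannot cheaply produce a uniform permutation.

Several buffer rules are in use. Sliding buffers replace a random stored example by each new one. CorgiPile loads a few random shards and shuffles their union (Xu et al., 2022). Reservoir methods keep a sample of the whole stream (Feng et al., 2012). Upper bounds exist for some of these rules. To our knowledge, no lower bound covers all of them, and the best rate achievable with a given buffer has not been determined.

Our starting point is the analysis of forgetting by Cao, Cheng and Shen (2026). They treat one SGD pass over a task as one step of a recursion for the distance to a reference point other than that task's optimum. They unroll this recursion between two chosen times and study the coefficient that each task receives. A stored dataset is also a stream of tasks, and its buffer is a replay memory. We use a one-task recursion with a free reference point for our upper bounds. For the lower bound, we unroll between times at which little has been forgotten. The coefficients show that much of the total stepsize must be spent on replay. A second application, with single examples as tasks, limits how much replay a small buffer can support.

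Write $N_1=\max\{m,B\}$ and $N_2=\max\{m,B^2/n\}$. Three conclusions follow.

1. *Buffer size.* The statistical branch of the optimal rate is that of drawing $N_1$ independent examples per pass. The faster, asymptotic branch is that of reshuffling $N_2$ examples. A buffer therefore starts to help at $B\approx m$, but the gain persists as the error tends to zero only beyond $B\approx\sqrt{mn}$.
2. *Shard size.* The gains from sharding and from buffering do not multiply. Only the larger one counts.
3. *Eviction rule.* Rules that retain only recent examples are no better in the worst case than a buffer of size one. When the buffer matters, an optimal rule collects a thin slice of the whole dataset in each pass.

Our main contribution is the lower bound over all buffer policies. We also give simple policies that attain it, and we identify when the standard policies are polynomially suboptimal.

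## 2 Related work

**Partial shuffling.** Feng et al. (2012) document the cost of clustered storage and propose a reservoir method. Xu et al. (2022) prove upper bounds for CorgiPile. In the strongly convex case, their leading term is the SGD rate inflated by a factor that can reach the shard size. Livne et al. (2023) reduce this factor by rewriting the stored data, which our read-only model excludes. Nguyen et al. (2026) study block reshuffling and reversal schemes. Visiting shards in random order also appears as sequential federated learning. Li and Lyu (2023, 2025) give bounds for that algorithm, with upper bounds that require a total stepsize of $O(1/L)$ per pass.

**Full shuffling.** Nagaraj et al. (2019) analyze random reshuffling through a coupling of permutations. Mishchenko et al. (2020) compare the iterates with a moving reference point. Liu (2026a,b) shows that reshuffling dominates sampling with replacement on smooth convex problems. Our Lemma 2 combines the first two techniques at the level of shards. For shards of size one it is a bound of Liu's type, and we claim no novelty in that case.

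**Lower bounds for data orders.** Safran and Shamir (2020) and Rajput et al. (2020) prove lower bounds for random reshuffling. For arbitrary permutations and a constant stepsize, Cha et al. (2023) obtain error $\Omega(L\sigma^2/(\mu^2n^2K^2))$ after $K$ passes, in fixed dimension. The use of asymmetric curvature to turn oscillation into bias comes from this line of work.

**Comparison with prior analyses.** Those lower bounds do not involve a buffer, and they require each example to be used once per pass. Ours permits skipping, reweighting and replaying examples, even with full knowledge of the instance. At high accuracy it gives error $\Omega(L\sigma^2/(\mu^2N_2K^2))$, where $N_2\le n$, in dimension $O(n)$. From Cao et al. (2026) we take the organization of the argument. Their forgetting bounds are not invoked.

## 3 Preliminaries

**Problem Setting.** We minimize $F=\frac1n\sum_{i=1}^nf_i$ over $\mathbb R^d$. The examples are stored in an arbitrary fixed order, in $m$ shards of $b=n/m$ examples each. The case $m=1$ is a single file. Throughout, $n\ge16$.

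**Assumption 1.** Each $f_i$ is convex and $L$-smooth. In the *general convex* regime nothing more is required. In the *strongly convex* regime, $F$ is also $\mu$-strongly convex, and $\kappa=L/\mu$.

**Assumption 2.** $F$ has a minimizer $w^*$, with value $F^*$, such that
$$\|w_0-w^*\|\le D,\qquad \frac1n\sum_{i=1}^n\|\nabla f_i(w^*)\|^2\le\sigma^2 .$$

**Learning Procedure.** A *pipeline with buffer size $B$ and $K$ passes* opens at most $mK$ shards, one after another, in any order and with repetitions allowed. Each opened shard is read from its first example to its last. The buffer starts empty and holds at most $B$ examples. An example can enter only when it is read, and can be evicted at any time.

After each read, the pipeline may take any finite number of steps
$$w_{t+1}=w_t-\sum_{i\in\text{buffer}}\eta_{t,i}\nabla f_i(w_t),\qquad \eta_{t,i}\ge0,\qquad \eta_t:=\sum_i\eta_{t,i}\le\frac2L. \tag{1}$$
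It outputs a convex combination $\hat w$ of its iterates. All choices may be random and may depend on the functions in any way.

A run is *local* if, whenever it uses an example, at most $n/4$ reads have occurred since that example was last read.

**Performance Evaluation.** Let $K^*(\varepsilon)$ be the least integer $K\ge1$ for which some pipeline guarantees $\mathbb EF(\hat w)-F^*\le\varepsilon$ on every instance of the regime, in every dimension. Define
$$N_1=\max\{m,B\},\qquad N_2=\max\Big\{m,\frac{B^2}{n}\Big\},\qquad r=\frac{\sigma}{\sqrt{L\varepsilon}},\qquad \Gamma(s)=\min\Big\{\frac{s^2}{N_1},\frac{s}{\sqrt{N_2}}\Big\}.$$
The symbols $\lesssim$ and $\asymp$ hide universal constants only.

## 4 Theoretical Results

We need only the following standard facts from the literature.

**Proposition 1** (consequences of Nesterov, 2004, Theorem 2.1.5). *Let $f$ be convex and $L$-smooth. For $0\le\eta\le2/L$, the map $w\mapsto w-\eta\nabla f(w)$ is nonexpansive. If also $f\ge0$, then*
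$$\|\nabla f(x)\|^2\le2Lf(x),\qquad f(x)\le2f(x')+L\|x-x'\|^2 .$$

Regard shard $j$ as a task. Let $T_jx$ be the result of one SGD pass over it from $x$, in stored order and with stepsize $h/b$. Put
$$\phi_i(w)=f_i(w)-f_i(w^*)-\langle\nabla f_i(w^*),w-w^*\rangle\ge0 .$$
Let $\Phi_j$, $G_j$ and $\sigma_j^2$ be the averages of $\phi_i$, $\nabla f_i(w^*)$ and $\|\nabla f_i(w^*)\|^2$ over shard $j$. Averaged over the shards, $\Phi_j$ gives $F-F^*$ and $G_j$ gives zero.

**Lemma 1.** *If $h\le1/(8L)$, then for every $x$ and every reference point $u$,*
$$\|T_jx-x\|^2\le h^2\big(4L\Phi_j(x)+2\sigma_j^2\big), \tag{2}$$
$$\|T_jx-(u-hG_j)\|^2\le\|x-u\|^2-\tfrac{3h}8\Phi_j(x)+2Lh\|u-w^*\|^2+3Lh^3\sigma_j^2. \tag{3}$$

Unrolling (3) with a moving reference and with a fixed reference gives the two branches of the next bound.

**Lemma 2.** *Split the examples into $M$ tasks of equal size, and define $T_j$ as above for these tasks. Let $j_0,j_1,\dots$ be a concatenation of independent uniform permutations of the tasks. Set $x_0=w_0$ and $x_{q+1}=T_{j_q}x_q$. For $0<h\le1/(8L)$ and every integer $Q\ge1$,*
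$$\frac1Q\sum_{q<Q}\mathbb E[F(x_q)-F^*]\le\frac{12\|w_0-w^*\|^2}{hQ}+812\,h\sigma^2\min\{1,LhM\}. \tag{4}$$

Two pipelines implement this process.

- **Streaming** takes $M=m$. It reads the shards in random order and steps on each example as it arrives. It needs a buffer of size one and completes $m$ tasks per pass.
- **Slicing** takes $M=n$. It draws the index sequence in advance and cuts it into slices of length $B$. Each pass collects the examples of one slice and then steps on them in the prescribed order. It completes $B$ tasks per pass.

The next lemma shows that the better of these two cannot be improved.

**Lemma 3.** *Let $1\le B\le n/2$, $K\ge1$, $\varepsilon>0$ and $\kappa=L/\mu\ge2^{20}$. Put $Z=4\sqrt{\varepsilon/\mu}$. In each case below there is an instance with $L$-smooth components, $d\le2n+1$ and $\|w_0-w^*\|=Z$, on which every run with $K$ passes has $F(\hat w)-F^*\ge2\varepsilon$.*

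*(i) If $K<2^{-31}\kappa\Gamma(r)$, the components can be taken $\mu$-strongly convex, with variance at most $\sigma^2$ at $w^*$.*

*(ii) If $K<2^{-31}\kappa\Gamma(2)$, the components can be taken convex, with variance zero at $w^*$.*

*For local runs, with a buffer of any size, both statements hold with $N_1=N_2=m$.*

The hard instance has one slow coordinate that must be driven towards zero. The other coordinates record how unevenly the stepsize has been distributed, both over regions of the stored data and over single examples. A large imbalance of either kind pushes the slow coordinate back. Training on recent data creates the first kind, and replaying the buffer creates the second.

**Theorem 1.** *In the strongly convex regime, let $1\le B\le n/2$, $\kappa\ge2^{20}$ and $0<\varepsilon\le\mu D^2/16$. Put*
$$K_0=1+\min\Big\{\frac{\sigma^2}{\mu\varepsilon N_1},\ \frac{\sigma\sqrt L}{\mu\sqrt{\varepsilon N_2}}\Big\}.$$
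*Then*
$$K_0\ \lesssim\ K^*(\varepsilon)\ \lesssim\ K_0+\frac{\kappa}{N_1}\log\frac{\mu D^2}{\varepsilon}.$$

For $\sigma>0$, the logarithmic term is dominated by $K_0$ once $\varepsilon$ is small enough. In the general convex case no extra term remains.

**Theorem 2.** *In the general convex regime, let $1\le B\le n/2$ and $0<\varepsilon\le2^{-24}LD^2$. Then*
$$K^*(\varepsilon)\ \asymp\ 1+\frac{LD^2}{\varepsilon N_1}+\min\Big\{\frac{\sigma^2D^2}{\varepsilon^2N_1},\ \frac{\sigma\sqrt L\,D^2}{\varepsilon^{3/2}\sqrt{N_2}}\Big\}.$$

The pipelines attaining these bounds use one example per step and at most $n$ steps per pass. Their orders and stepsizes depend only on the parameters of the problem class and on random bits.

## 5 Theoretical Interpretations

### 5.1 The impact of buffer size

Apart from the logarithmic term, Theorem 1 describes the error curve
$$\min\Big\{\frac{\sigma^2}{\mu N_1K},\ \frac{L\sigma^2}{\mu^2N_2K^2}\Big\}.$$
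Table 1 shows its three regimes. In the middle one the benefit is temporary. Slicing is preferable for about $\kappa B/m$ passes, after which streaming catches up.

*Table 1: Factor by which an optimally used buffer reduces each branch, relative to $B=1$.*

| Buffer size | $1/K$ branch | $1/K^2$ branch | Optimal pipeline |
|---|---|---|---|
| $B\le m$ | $1$ | $1$ | streaming |
| $m<B\le\sqrt{mn}$ | $B/m$ | $1$ | slicing, then streaming |
| $\sqrt{mn}<B\le n/2$ | $B/m$ | $B^2/(mn)$ | slicing |

For a single file, the asymptotic threshold is $B\approx\sqrt n$. For $10^9$ examples in $10^3$ shards, it is of order $10^6$.

### 5.2 The impact of shard size

Smaller shards increase $m$. They improve the first branch only once $m>B$, and the second only once $m>B^2/n$. Full random reshuffling corresponds to $N_1=N_2=n$. Matching its pass complexity within a constant factor therefore requires either shards of constant size or a buffer holding a constant fraction of the data.

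### 5.3 The impact of the eviction rule

Streaming is local. By the last part of Lemma 3, Theorems 1 and 2 thus hold for local pipelines with $N_1=N_2=m$, whatever the buffer size. This covers CorgiPile for $B\le n/4$.

In a sliding buffer with uniform eviction, a stored copy survives more than $n/4$ further reads with probability at most $e^{1-n/(4B)}$. There are at most $nK$ reads. If $B<n/(4\ln(2enK))$, the run is therefore local with probability greater than $1/2$. Lemma 3 applies to each local run, so the same lower bounds hold for the expected error.

For example, take $m=1$ and $B=n^{3/4}$. At high accuracy, slicing needs fewer passes than every local pipeline by a factor of order $n^{1/4}$.

## 6 Conclusion

Viewing stored data as a task stream with replay determines the worst-case value of a shuffle buffer. The answer depends on $\max\{m,B\}$ and $\max\{m,B^2/n\}$, and two elementary pipelines attain it. Natural next questions concern fixed dimension, storage layouts that are only mildly sorted, and nonconvex objectives.

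# Supplementary Materials

## A Key Notation

| Symbol | Meaning |
|---|---|
| $n,m,b$ | Number of examples, number of shards, shard size |
| $B,K$ | Buffer size, number of passes |
| $N_1,N_2$ | $\max\{m,B\}$ and $\max\{m,B^2/n\}$, so that $N_2\le N_1$ |
| $r,\Gamma(s)$ | $\sigma/\sqrt{L\varepsilon}$ and $\min\{s^2/N_1,s/\sqrt{N_2}\}$ |
| $T_j,h$ | One pass over task $j$, and its total stepsize |
| $\Phi_j,G_j,\sigma_j^2$ | Task averages of $\phi_i$, $\nabla f_i(w^*)$ and its squared norm |

In Appendices B and C we translate coordinates so that $w^*=0$.

## B Proof of Lemma 1

Number the examples of the task $1,\dots,b$ and put $\eta=h/b$. Let $x^0=x$ and $x^i=x^{i-1}-\eta\nabla f_i(x^{i-1})$. Nonexpansiveness gives
$$\|x^i-x\|\le\|x^{i-1}-x\|+\eta\|\nabla f_i(x)\| .$$
Proposition 1 applied to $\phi_i$ gives $\|\nabla f_i(x)\|^2\le4L\phi_i(x)+2\|\nabla f_i(0)\|^2$. By Cauchy–Schwarz,
$$\|x^i-x\|^2\le h^2\big(4L\Phi_j(x)+2\sigma_j^2\big)\qquad(0\le i\le b). \tag{5}$$
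This proves (2).

Next let $u^0=u$ and $u^i=u^{i-1}-\eta\nabla f_i(0)$. Then $u^b=u-hG_j$ and $\|u^i\|^2\le2\|u\|^2+2h^2\sigma_j^2$. Moreover,
$$x^i-u^i=x^{i-1}-u^{i-1}-\eta\nabla\phi_i(x^{i-1}).$$
Convexity and Proposition 1 yield
$$\begin{aligned}
\|x^i-u^i\|^2&\le\|x^{i-1}-u^{i-1}\|^2-2\eta(1-L\eta)\phi_i(x^{i-1})+2\eta\phi_i(u^{i-1})\\
&\le\|x^{i-1}-u^{i-1}\|^2-\eta\phi_i(x^{i-1})+\eta L\|u^{i-1}\|^2 .
\end{aligned}$$
Insert $\phi_i(x^{i-1})\ge\frac12\phi_i(x)-\frac L2\|x^{i-1}-x\|^2$, apply (5), and sum over $i$:
$$\|x^b-u^b\|^2\le\|x-u\|^2-h\big(\tfrac12-2L^2h^2\big)\Phi_j(x)+2Lh\|u\|^2+3Lh^3\sigma_j^2 .$$
Since $2L^2h^2\le1/8$, this proves (3). ∎

## C Proof of Lemma 2

Put $A=\sum_{q<Q}\mathbb E\Phi_{j_q}(x_q)$ and $\delta_q=\|x_{q+1}-x_q\|$. Each $j_q$ is uniform, so $\mathbb E\sigma_{j_q}^2\le\sigma^2$.

**Step 1: exchanging two tasks.** Fix $q$. Let $p$ be an independent uniform position in the permutation containing position $q$. Exchange entries $p$ and $q$, and mark the resulting run with primes. Given $p$, the primed run has the law of the original run. Given the original run, $j'_q=j_p$ is uniform over the tasks.

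The two runs apply the same nonexpansive maps except at positions $p$ and $q$. Hence both $\|x_q-x_q'\|$ and $\|x_{q+1}-x_{q+1}'\|$ are at most
$$\Delta_q:=\delta_q+\delta_q'+\mathbf 1\{p<q\}(\delta_p+\delta_p').$$
We have $\mathbb E\Delta_q^2\le8\mathbb E\delta_q^2+\frac8M\sum_k\mathbb E\delta_k^2$, where $k$ ranges over the earlier positions of the same permutation. Summing and using (2),
$$\sum_{q<Q}\mathbb E\Delta_q^2\le16\sum_{q<Q}\mathbb E\delta_q^2\le16h^2(4LA+2\sigma^2Q). \tag{6}$$

By Proposition 1,
$$\mathbb E[F(x_q)-F^*]=\mathbb E\Phi_{j'_q}(x_q)\le2\mathbb E\Phi_{j'_q}(x'_q)+L\,\mathbb E\Delta_q^2 .$$
With (6) and $Lh\le1/8$, this gives
$$\sum_{q<Q}\mathbb E[F(x_q)-F^*]\le3A+32Lh^2\sigma^2Q. \tag{7}$$

**Step 2: a moving reference.** Let $u_q=-h\sum_{k<q}G_{j_k}$. Complete permutations contribute zero to this sum. Distinct terms of one permutation have nonpositive expected inner product, because $\sum_jG_j=0$. Thus $\mathbb E\|u_q\|^2\le h^2M\sigma^2$. Summing (3) with $u=u_q$ gives
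$$\tfrac{3h}8A\le\|w_0\|^2+5LMh^3\sigma^2Q. \tag{8}$$

**Step 3: a fixed reference.** With $u=0$, inequality (3) implies
$$\|x_{q+1}\|^2\le\|x_q\|^2-\tfrac{3h}8\Phi_{j_q}(x_q)+3Lh^3\sigma_{j_q}^2-2h\langle G_{j_q},x_{q+1}\rangle .$$
Step 1 gives $\mathbb E\langle G_{j'_q},x_{q+1}\rangle=0$. By equality in law and Young's inequality,
$$-2h\,\mathbb E\langle G_{j_q},x_{q+1}\rangle=2h\,\mathbb E\langle G_{j'_q},x_{q+1}-x'_{q+1}\rangle\le64h^2\sigma^2+\tfrac1{64}\mathbb E\Delta_q^2 .$$
Sum over $q$ and use (6):
$$\tfrac{3h}8A\le\|w_0\|^2+65h^2\sigma^2Q+\tfrac h8A. \tag{9}$$

Together, (8) and (9) give
$$A\le4\|w_0\|^2/h+260\,h\sigma^2Q\min\{1,LhM\}.$$
Substituting into (7) and using $Lh\le\min\{1,LhM\}$ proves (4). ∎

## D Proof of Lemma 3

Put $s=r$ in case (i) and $s=2$ in case (ii). Let $g=s\sqrt{L\varepsilon}$, so that $g=\sigma$ in case (i).

**Step 1: the instances.** Cut every shard into consecutive *groups* of $\lfloor n/16\rfloor$ examples, with the last group possibly shorter. The number $m'$ of groups satisfies $m'\le n$ and $m'\le m+32\le33m$. Let $j(i)$ be the group of example $i$, and let $\pi_j$ be the fraction of all examples that lie in group $j$. Define
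$$v_i=\tfrac12\big(e_{j(i)}-\pi,\ e_i-\tfrac1n\mathbf 1\big)\in\mathbb R^{m'}\times\mathbb R^n .$$
Then $\|v_i\|\le1$ and $\sum_iv_i=0$. Set
$$\rho^2=\max\{s^2,m',B\},\quad P=\Big\lfloor\frac{\min\{n/2,\rho^2\}}B\Big\rfloor,\quad \alpha=\frac{2^9\rho}{s\sqrt\kappa},\quad \beta=\frac2{\sqrt\kappa},\quad R=2\alpha Z .$$

The hypothesis on $K$ implies $\kappa s^2>2^{31}N_1$. Since also $\kappa\ge2^{20}$,
$$\rho^2\le2^{-20}\kappa s^2,\qquad 2^8\beta\le\alpha\le\tfrac12,\qquad P\ge1 . \tag{10}$$

Write $w=(y,z)\in\mathbb R^{m'+n}\times\mathbb R$ and start at $w_0=(0,Z)$. For the convex cone $\mathcal C=\{\|y\|\le\alpha z\}$, let
$$\Psi(w)=\tfrac L8(1+\alpha^2)\operatorname{dist}(w,\mathcal C)^2 .$$
This function is convex and $L/2$-smooth. For $z>0$ it equals $\frac L8(\|y\|-\alpha z)_+^2$. The components in the two cases are
$$\text{(i)}\quad f_i(w)=\Psi(w)+\tfrac\mu2\|w\|^2+\sigma\langle v_i,y\rangle,$$
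$$\text{(ii)}\quad f_i(w)=\Psi(w)+\tfrac L8\big(\beta z+\langle v_i,y\rangle\big)_+^2 .$$

Both have $w^*=0$ and $F^*=0$, and both have the smoothness, convexity and variance stated in the lemma. In both, $F(w)\ge\mu z^2/2$ for $z\ge0$. In case (ii) this follows from Jensen's inequality and $L\beta^2/4=\mu$.

Since $\mu Z^2/8=2\varepsilon$, it suffices to show that every iterate has $z_t\ge Z/2$.

**Step 2: one update.** Suppose $z_t>0$, and put $a_t=\frac L4\eta_t(\|y_t\|-\alpha z_t)_+$. Define the *weight* of example $i$ in step $t$ by
$$\text{(i)}\quad\theta_{t,i}=\eta_{t,i},\qquad\qquad\text{(ii)}\quad\theta_{t,i}=\eta_{t,i}\frac{(\beta z_t+\langle v_i,y_t\rangle)_+}{\beta Z},$$
and let $\theta_t=\sum_i\theta_{t,i}$. Weights are nonnegative and vanish outside the buffer. In case (ii), $L\beta Z/4=g$. In both cases the update therefore has the form
$$y_{t+1}=y_t-g\sum_i\theta_{t,i}v_i-\xi_t . \tag{11}$$
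The remaining terms are as follows.

- In case (i), $\|\xi_t\|\le a_t+\eta_t\mu\|y_t\|$ and $z_{t+1}=z_t-\mu z_t\theta_t+\alpha a_t$.
- In case (ii), $\|\xi_t\|=a_t$ and $z_{t+1}=z_t-\mu Z\theta_t+\alpha a_t$.

We record three consequences. The first two use $\|y_t\|\le\alpha z_t+(\|y_t\|-\alpha z_t)_+$.

(a) *We have $z_{t+1}\ge\frac78z_t$.* In case (i), this holds because $\mu\eta_t\le2/\kappa$. In case (ii),
$$\mu Z\theta_t\le\tfrac L4\eta_t\beta(\beta z_t+\|y_t\|)\le\beta z_t+\beta a_t , \tag{12}$$
and $\beta\le\min\{\alpha,1/8\}$.

(b) *If $z_t\le Z$, then*
$$z_{t+1}\ge z_t-\mu Z\theta_t+\alpha a_t,\qquad\|\xi_t\|\le2a_t+\alpha\mu Z\theta_t .$$

(c) *If $z_t\le Z$ and $\|y_t\|>R$, then $\alpha a_t\ge8\mu Z\theta_t$.* Here $a_t\ge L\eta_t\|y_t\|/8$. In case (i), this gives $\alpha a_t\ge L\alpha^2Z\theta_t/4\ge8\mu Z\theta_t$. In case (ii), the first inequality of (12) gives
$$\mu Z\theta_t\le\tfrac12L\eta_t\beta\|y_t\|\le4\beta a_t\le\alpha a_t/8 .$$

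Call a time $t$, and the step taken from it, *balanced* if $\|y_t\|\le R$.

**Step 3: the weight needed for progress.** Suppose for contradiction that some iterate has $z<Z/2$. Let $t_1$ be the first time with $z_{t_1+1}<Z/2$. By (a), $z_{t_1}<4Z/7$. Let $t_0$ be the smallest time such that $z_t\le Z$ throughout $[t_0,t_1]$. Either $t_0=0$ or $z_{t_0-1}>Z$, so $z_{t_0}\ge7Z/8$.

By (b) and (c), an unbalanced step in this range cannot decrease $z$. Hence $t_1$ is balanced.

From now on, consider only steps in $[t_0,t_1)$. Put $H=\sum_t\theta_t$ and $\Xi=\sum_t\|\xi_t\|$. Summing (b) gives
$$\frac Z4\le z_{t_0}-z_{t_1}\le\mu ZH-\alpha\sum_ta_t .$$
It follows that
$$H\ge\frac1{4\mu},\qquad\sum_ta_t\le\frac{\mu ZH}\alpha,\qquad\Xi\le\frac{3\mu ZH}\alpha . \tag{13}$$
By (c), unbalanced steps have total weight at most $H/8$. Balanced steps thus have total weight at least $7H/8$.

**Step 4: unrolling between balanced times.** Let $\tau<\tau'$ be balanced times in $[t_0,t_1]$. Let $I$ be either a union of $k$ groups or a set of $k$ examples. Let $\chi$ be the indicator of the corresponding $k$ coordinates, in $\mathbb R^{m'}$ or in $\mathbb R^n$ respectively. In both cases,
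$$\|\chi\|=\sqrt k,\qquad\langle\chi,v_i\rangle=\tfrac12\big(\mathbf 1\{i\in I\}-|I|/n\big).$$
Sum (11) over $[\tau,\tau')$ and take the inner product with $\chi$. Since $\|y_{\tau'}-y_\tau\|\le2R$,
$$\sum_{t=\tau}^{\tau'-1}\sum_{i\in I}\theta_{t,i}\le\frac{|I|}n\sum_{t=\tau}^{\tau'-1}\theta_t+\frac{2\sqrt k}g\Big(2R+\sum_{t=\tau}^{\tau'-1}\|\xi_t\|\Big). \tag{14}$$

**Step 5: fresh and carried examples.** The pipeline reads a sequence of whole groups. Cut this sequence greedily, at group boundaries, into *segments* of at most $n/8$ reads. Every segment except the last has more than $n/16$ reads. There are therefore at most $17K$ segments.

Assign each step to the segment of the latest read. Call an example *fresh* for a segment if its group is read during that segment. Call it *carried* if it is in the buffer when the segment begins. Every example used in a segment is fresh or carried. A segment has at most $n/8$ fresh examples and at most $B$ carried ones.

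Let $S\le17K$ be the number of segments containing a balanced step of $[t_0,t_1)$. Let $\tau_1<\dots<\tau_S$ be the first such steps of these segments, and put $\tau_{S+1}=t_1$. The intervals $[\tau_\ell,\tau_{\ell+1})$ have balanced endpoints and cover all balanced steps. All balanced steps in one interval belong to the same segment.

Apply (14) on each interval, with $I$ the fresh examples of its segment. This set is a union of at most $m'$ groups. The total weight that balanced steps place on fresh examples is thus at most
$$\frac H8+\frac{2\sqrt{m'}}g(2RS+\Xi). \tag{15}$$

Next merge the intervals into $\lceil S/P\rceil$ windows of at most $P$ consecutive intervals. Apply (14) on each window, with $I$ the union of the carried sets of the corresponding segments. Here $|I|\le PB\le n/2$. The total weight that balanced steps place on carried examples is thus at most
$$\frac H2+\frac{2\sqrt{PB}}g\big(2R\lceil S/P\rceil+\Xi\big). \tag{16}$$

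The sum of (15) and (16) is at least $7H/8$. Since $m'\le\rho^2$ and $PB\le\rho^2$,
$$\frac H4\le\frac{4\rho\,\Xi}g+\frac{4R}g\Big(S\sqrt{m'}+S\sqrt{B/P}+\rho\Big). \tag{17}$$

**Step 6: counting passes.** The definitions give
$$g\alpha=2^9\rho\sqrt{\mu\varepsilon},\qquad\mu Z=4\sqrt{\mu\varepsilon},\qquad\frac Rg=\frac{2^{12}\rho}{s^2L}.$$
By (13), the first term on the right of (17) is at most $48H/512\le H/8$. Using $H\ge1/(4\mu)$, we obtain
$$2^{-19}\kappa s^2\le S\rho\big(\sqrt{m'}+\sqrt{B/P}\big)+\rho^2 . \tag{18}$$

Since $P\ge\min\{n/2,\rho^2\}/(2B)$, we have $\sqrt{B/P}\le2B/\sqrt n+2B/\rho$. Also $\sqrt{m'}\le6\sqrt{N_2}$, $\rho\le s+6\sqrt{N_1}$ and $N_2\le N_1$. Therefore
$$\rho\big(\sqrt{m'}+\sqrt{B/P}\big)\le8\rho\sqrt{N_2}+2B\le50\big(N_1+s\sqrt{N_2}\big).$$
Combine this with (10), (18) and $S\le17K$:
$$K\ge\frac{2^{-30}\kappa s^2}{N_1+s\sqrt{N_2}}\ge2^{-31}\kappa\Gamma(s).$$
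This contradicts the hypothesis and proves (i) and (ii).

**Step 7: local runs.** Build the instance with the value $B=1$, so that $N_1=N_2=m$. Steps 2–4 do not use the actual buffer size.

In a local run, the examples used during a segment lie in groups of total size at most $n/8+n/4+n/16=7n/16$. Take this union as $I$ on each interval of Step 5. Then
$$\frac{7H}8\le\frac{7H}{16}+\frac{2\sqrt{m'}}g(2RS+\Xi).$$
This implies (17), and Step 6 applies unchanged. ∎

## E Proofs of Theorems 1 and 2

**One stage.** Suppose the starting point has expected squared distance at most $D^2$ from $w^*$, and $X:=LD^2/\varepsilon\ge1$. In Lemma 2 choose
$$h=\frac1{1624L}\min\Big\{1,\max\Big\{\frac1{r^2},\frac1{r\sqrt M}\Big\}\Big\},\qquad Q=\Big\lceil\frac{24D^2}{h\varepsilon}\Big\rceil,$$
where $1/0=\infty$. Each term of (4) is then at most $\varepsilon/2$ in expectation. Stop at a uniform index in $\{0,\dots,Q-1\}$, drawn in advance. The final iterate has expected error at most $\varepsilon$, and
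$$Q\lesssim X\big(1+\min\{r^2,r\sqrt M\}\big).$$

Before rounding, streaming costs $Q/m$ passes with $M=m$, and slicing costs $Q/B$ passes with $M=n$. Choose between them as follows.

- If $B\le m$, stream. Here $N_1=N_2=m$.
- If $B>\sqrt{mn}$, slice. Here $N_1=B$ and $N_2=B^2/n$.
- If $m<B\le\sqrt{mn}$ and $r<B/\sqrt m$, slice. Here $N_1=B$ and $\Gamma(r)=r^2/B$.
- If $m<B\le\sqrt{mn}$ and $r\ge B/\sqrt m$, stream. Here $\Gamma(r)=r/\sqrt m\ge1/m$.

In every case, the cost before rounding is
$$\lesssim X\big(1/N_1+\Gamma(r)\big). \tag{19}$$

**Proof of Theorem 1.** Note that $K_0=1+\kappa\Gamma(r)$. Since $Z\le D$, the lower bound follows from Lemma 3(i) and $K^*\ge1$.

For the upper bound, let $J$ be the least positive integer with $2^{J+1}\varepsilon\ge\mu D^2$. Run stages $k=1,\dots,J$ with fresh randomness, each continuing from the final iterate of the previous one. Stage $k$ has target $\varepsilon_k=2^{J-k}\varepsilon$ and squared distance bound $4\varepsilon_k/\mu$.

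The distance bound holds for $k=1$ by the choice of $J$. After stage $k$, strong convexity bounds the expected squared distance by $2\varepsilon_k/\mu=4\varepsilon_{k+1}/\mu$. It therefore holds at every stage.

Stage $k$ has $X=4\kappa$ and $r_k=2^{-(J-k)/2}r$. Hence $\Gamma(r_k)\le2^{-(J-k)/2}\Gamma(r)$, and the costs (19) sum to
$$O\big(\kappa J/N_1+\kappa\Gamma(r)\big).$$
Because $r_k$ is nondecreasing, the pipeline switches from slicing to streaming at most once. All indices are drawn in advance, so the lists of the slicing stages can be concatenated before they are cut into slices. Rounding thus adds at most two passes in total. Finally, $J\lesssim\log(\mu D^2/\varepsilon)$. ∎

**Proof of Theorem 2.** The claimed expression equals $1+X(1/N_1+\Gamma(r))$. One stage gives the upper bound by (19).

For the lower bound, apply Lemma 3 with $\mu=16\varepsilon/D^2$. Then $Z=D$ and $\kappa=X/16\ge2^{20}$. Both instances belong to the general convex class. Case (i) gives $K^*\gtrsim X\Gamma(r)$. Since $\Gamma(2)\ge2/N_1$, case (ii) gives $K^*\gtrsim X/N_1$. Together with $K^*\ge1$, these prove the claim. ∎

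## F Limitations

The lower bounds concern updates of the form (1) on read-only storage. They do not cover momentum, stored control variates, or gradients accumulated over evicted examples. Such operations change the problem, since accumulating over an entire pass simulates full gradient descent with $B=1$. The model charges for stored examples and for reads, but not for stored indices.

The results are worst-case statements with optimized stepsizes, and the hard instances have dimension of order $n$. A local buffer may still help at a fixed stepsize or on a benign dataset. No experiments are reported.

We have not optimized the constants or shown that the logarithmic term in Theorem 1 is necessary. Some restrictions on $B$ and $\kappa$ are unavoidable. If $B=n$, one pass stores all the data. If all components are $\mu$-strongly convex with $\kappa=1$, one pass with stepsizes $1/(\mu t)$ finds the exact minimizer.
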